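# Exact Monte-Carlo filtering with discrete-time observations: error bounds free of the horizon and of the data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**1)** Let $X$ be the $\mathbb R^d$-valued diffusion

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad \mathcal L(X_0)=\mu,\tag{1.1}$$

observed through $\mathbb R^q$-valued variables $Y_1,\dots,Y_N$. Given a record $y=(y_1,\dots,y_N)$ and a bounded Borel function $f$, we want to compute

$$\pi_Nf=E(f(X_N)\mid Y_1=y_1,\dots,Y_N=y_N).$$

Del Moral, Jacod and Protter [6] study three observation schemes. In each of them $Y_0=y_0=0$ and the noise is independent of $X$.

**Case A)** Given $X$, the $Y_k$ are independent, with densities $g(X_k,\cdot)$.

**Case B)** $dY_t=h(X_t)dt+\sigma\,dW'_t$.

**Case C)** $dY_t=a'(X_t,Y_t)dt+b'(X_t,Y_t)dW'_t$.

With $r$ simulated variables of fixed dimension, their estimates satisfy

$$E|\hat\Pi^r_Nf-\pi_Nf|\le B_N\|f\|\,r^{-1/\alpha},\tag{1.2}$$

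where $\alpha=3$, $4$ and $3+q$ respectively. Here $\|f\|$ is the sup-norm, which they replace by the Lipschitz norm in case B.

Let $\varepsilon>0$ be the density of $(Y_1,\dots,Y_N)$ at $y$. Let $K$ be a bound for $g$ in case A, and for the density of $Y_k$ given $(X_{k-1},Y_{k-1})$ in the other cases, so that $\varepsilon\le K^N$. Up to a power of $N$, the constant $B_N$ obtained in [6] is of order $(8K^N/\varepsilon)^N$. It is thus very large when the record is long or contains an outlier.

We prove that (1.2) can be achieved with $\alpha=2$ and with a numerical constant in place of $B_N$. This holds for every $N$ and every record, and needs no recurrence or stability. The price is one deterministic computation, independent of $r$, whose length is polynomial in $N$ and $\log(K^N/\varepsilon)$.

**2)** Our assumptions are the following. The last two concern case A only.

**(E)** All coefficients of the stochastic differential equations are bounded and Lipschitz. The matrix $bb^*$ is uniformly non-degenerate, and so are $\sigma\sigma^*$ in case B and $b'b'^*$ in case C.

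**(M)** We have $\mu(|x|\ge t)\le Ce^{-t/C}$ for some $C$. For any product of intervals $B$, one can compute $\mu(B)$ and, if it is positive, simulate $\mu(\cdot\mid B)$.

**(A1)** The function $g$ is bounded by $K$ and can be evaluated.

**(A2)** One of the following holds, for all $k\le N$.

- (i) For any cube $B$, one can compute $\int_Bg(x,y_k)dx$ and, if it is positive, simulate the law proportional to $1_B(x)g(x,y_k)dx$.
- (ii) We have $g(\cdot,y_k)>0$, and for a known $L$, which may depend on $y$,
$$|\log g(x,y_k)-\log g(x',y_k)|\le L(1+|x|+|x'|)|x-x'|.$$

For instance, (M) holds when $X_0$ is deterministic. Condition (ii) holds when $Y_k$ is a Lipschitz function of $X_k$ plus Gaussian, Laplace or Student noise.

We put $L=0$ when (ii) is not used, and we measure the size of the problem by

$$S=N+\log(K^N/\varepsilon)+L.\tag{1.3}$$

In cases B and C, (2.1) below gives $S\le C(N+\sum_k|y_k-y_{k-1}|^2)$.

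We count all operations, and not only simulated variables. Each of the following is one operation:

- an elementary operation on real numbers (arithmetic, comparison, integer part, square root, exp, log), or a memory access;
- the evaluation of a coefficient, of $g$ or of $f$ at one point;
- the simulation of a uniform, normal or gamma variable of fixed dimension;
- one use of the facilities granted by (M) or (A2)(i).

Constants $C$ may change from line to line. They depend only on $d$, $q$ and the bounds in (E) and (M), which are supposed known. The numbers $c_0,c_1,c_2$ are universal. We set $D=d$ in case A, and $D=d+q$ otherwise.

**Main theorem.** *Assume (E) and (M), and in case A also (A1) and (A2). For every $N$ and every record with $\varepsilon>0$, there is a deterministic preparation of at most $CS^{c_0D}$ operations after which the following hold.*

*(a) One can simulate independent variables whose law is exactly $\pi_N$, at a mean cost of at most $C$ operations each.*

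*(b) For every $r\ge1$, with at most $r$ simulated variables and $Cr$ operations, one obtains an estimate such that, for all bounded Borel $f$ and all $\delta>0$,*

$$E|\hat\Pi_N^rf-\pi_Nf|\le\frac{55\|f\|}{\sqrt r},\qquad P(|\hat\Pi_N^rf-\pi_Nf|>\delta)\le4\exp\Big(-\frac{r\delta^2}{240\|f\|^2}\Big).\tag{1.4}$$

An error $\delta\|f\|$ therefore costs $C(S^{c_0D}+\delta^{-2})$ operations in all. We also show that every algorithm needs at least $(S^d+\delta^{-2})/C$ operations in the worst case.

Our smoothness assumptions are weaker than those of [6] in cases A and C. On the other hand (M), (A2), and the non-degeneracy of $bb^*$ in case B are not assumed in [6]. We prove that the cost becomes exponential in $S$ if one drops this non-degeneracy, or (A2), or the tail bound in (M).

**3)** The exponent in (1.2) has been improved before, by random weights for special diffusions [9] and by multilevel methods [11]. The exact simulation of Blanchet, Jin and Liu [3], followed by rejection, gives $\alpha=2$ for elliptic $C^1_b$ coefficients, at a cost $C^N/\varepsilon$ per sample.

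The bounds uniform in $N$ that we know of rely on a stability mechanism. This may be mixing [5], ergodicity of the signal or of the observations [8], [15], or a confining likelihood together with a compatibility condition on the record [4]. The complexity bounds for the perfect sampler of [12] also use mixing.

The closest work is the bridge sampler of [3], whose cost for fixed endpoints is polynomial in the horizon. We take three ideas from it: a fine space-time grid, a separate proposal for paths with a long step, and the midpoint recursion of Proposition 2.2. Randomized parametrix expansions go back to [1], [2]. Table methods for simulation [7] and piecewise constant control variates [14] are classical.

The additional ingredient here is Proposition 2.3. It gives an unbiased estimate of the transition density which is surely so close to a tabulated number that the product of these estimates along a whole path is almost deterministic. Nearly all samples can then be read from a table, without simulating any path.

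**4)** Section 2 contains the estimates on transition densities. Case A is treated in Section 3, and cases B and C in Section 4. The lower bounds are in Section 5, and Section 6 gives some comments.

## 2 Preliminaries

Let $Z=X$ in case A, and $Z=(X,Y)$ otherwise. This is a diffusion in $\mathbb R^D$ whose drift $A$ and diffusion matrix $\Sigma$ are bounded and Lipschitz. We fix $\lambda\ge1$ such that the eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$.

A procedure is called *cheap* if its number $T$ of operations satisfies $Ee^{T/C}\le2$, whatever its input. Repeating a cheap procedure until an event of probability at least $1/C$ occurs is again cheap. By conditioning and Jensen's inequality, a succession of $M$ cheap procedures satisfies $Ee^{T/(CM)}\le2$.

**2-1)** Let $\varphi$ be the standard normal density on $\mathbb R^D$, and $n_v$ the density of $\mathcal N(0,\Sigma(v))$. With $w=(v-u)/\sqrt t$ and $w'=\Sigma(v)^{-1}w$, set

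$$G_t(u,v)=t^{-D/2}n_v(w),\qquad \Phi_t(u,v)=t^{-1/2}G_t(u,v)k_t(u,v),$$

$$k_t(u,v)=A(u)\cdot w'+\frac1{2\sqrt t}\operatorname{tr}\Big[(\Sigma(u)-\Sigma(v))\big(w'w'^*-\Sigma(v)^{-1}\big)\Big].$$

Then $|k_t(u,v)|\le C(1+|w|)^3$.

We use the following classical facts (see [10, Chapter 1], and [13] for the two-sided bound). The process $Z$ has a continuous transition density $p_t$, which satisfies the Chapman–Kolmogorov equation. For $t\le1$,

$$C^{-1}t^{-D/2}e^{-C|w|^2}\le p_t(u,v)\le Ct^{-D/2}e^{-|w|^2/C}.\tag{2.1}$$

Moreover $p_t=G_t+\sum_{j\ge1}I_j$, where, with $u_{j+1}=v$,

$$I_j(u,v)=\int_{t_0+\dots+t_j=t}\int G_{t_0}(u,u_1)\prod_{i=1}^j\Phi_{t_i}(u_i,u_{i+1})\,du_1\dots du_j\,dt_1\dots dt_j.\tag{2.2}$$

Throughout, $\varepsilon$ and $\pi_N$ are defined by Bayes' formula with this continuous density.

**2-2)** We rewrite (2.2). Let $\omega=(\tau_1,\dots,\tau_j,\zeta)$, where the $\tau_i$ and $\tau_0=1-\tau_1-\dots-\tau_j$ are positive, and $\zeta=(\zeta_0,\dots,\zeta_j)\in(\mathbb R^D)^{j+1}$. Put

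$$t_i=t\tau_i,\qquad m=\sum_{i=0}^j\sqrt{\tau_i}\,\zeta_i,\qquad \xi_i=\zeta_i+\sqrt{\tau_i}(w-m),$$

$$u_0=u,\qquad u_{i+1}=u_i+\sqrt{t_i}\,\xi_i.$$

Then $u_{j+1}=v$. When $\zeta$ is standard normal, $(u_1,\dots,u_j)$ is a skeleton of a Brownian bridge, with density $\prod_{i=0}^jt_i^{-D/2}\varphi(\xi_i)\big/\big(t^{-D/2}\varphi(w)\big)$. Since $\varphi(w)\prod\varphi(\zeta_i)=\varphi(m)\prod\varphi(\xi_i)$, we obtain $I_j(u,v)=\int F_j(u,v,\omega)d\omega$, with

$$F_j=\Big[t^{(j-D)/2}\varphi(m)\prod_{i=0}^jn_{u_{i+1}}(\xi_i)\Big]\Big[\prod_{i=1}^j\tau_i^{-1/2}k_{t_i}(u_i,u_{i+1})\Big].\tag{2.3}$$

Let $\chi_j$ be the density of $\omega$ when $(\tau_0,\dots,\tau_j)$ is Dirichlet$(\frac14,\dots,\frac14)$ and $\zeta$ is an independent $\mathcal N(0,8\lambda I)$ vector. Then

$$\chi_j(\omega)\ge C^{-j}e^{-|\zeta|^2/(16\lambda)}\prod_{i=0}^j\tau_i^{-3/4}.\tag{2.4}$$

In the next bound it is essential to have $G_t$ itself, and not a wider Gaussian density.

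**Proposition 2.1** *If $\rho\ge1$, $|w|\le\rho$ and $\rho^3\sqrt t\le1$, then for all $j\ge1$,*

$$\frac{|F_j(u,v,\omega)|}{\chi_j(\omega)}\le(C\rho^3\sqrt t)^j\,G_t(u,v)\,\Big(\min_{0\le i\le j}\tau_i\Big)^{1/4}e^{-|\zeta|^2/(16\lambda)}.\tag{2.5}$$

**Proof.** Put $\eta_i=\xi_i-\sqrt{\tau_i}w$. Then $\sum\sqrt{\tau_i}\eta_i=0$ and $|\eta|^2=|\zeta|^2-|m|^2$. Hence, for any symmetric matrix $B$,

$$\sum\xi_i\cdot B\xi_i=w\cdot Bw+\sum\eta_i\cdot B\eta_i.\tag{2.6}$$

We claim that

$$\sum\xi_i\cdot\Sigma(u_{i+1})^{-1}\xi_i\ge w\cdot\Sigma(v)^{-1}w+\frac{|\eta|^2}{2\lambda}-C.\tag{2.7}$$

If $|\eta|^2\ge2\lambda^2\rho^2$, the left side is at least $|\eta|^2/\lambda\ge\lambda\rho^2+|\eta|^2/(2\lambda)$, which suffices.

Otherwise $\sum|\xi_i|^2\le C\rho^2$, and the Cauchy–Schwarz inequality gives $|u_i-v|\le C\rho\sqrt t$ for all $i$. Replacing every $\Sigma(u_{i+1})$ by $\Sigma(v)$ then changes the left side by at most $C\rho^3\sqrt t\le C$. So (2.7) follows from (2.6).

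By (2.7), the first bracket in (2.3) is at most

$$C^jt^{j/2}G_t(u,v)\,e^{-|m|^2/2-|\eta|^2/(4\lambda)}.\tag{2.8}$$

Since $1+|\xi_i|\le2\rho(1+|\eta_i|)$, the modulus of the second bracket is at most $(C\rho^3)^je^{|\eta|^2/(8\lambda)}\prod_{i\ge1}\tau_i^{-1/2}$. We multiply these two bounds and use (2.4). $\square$

Draw $J$ with $P(J=j)=2^{-j}$ for $j\ge1$, and then $\omega$ with density $\chi_J$. The variable

$$\hat p=G_t(u,v)+2^JF_J(u,v,\omega)/\chi_J(\omega)$$

has mean $p_t(u,v)$. It takes $CJ$ operations, so it is cheap. By (2.5), for a suitable $C$ and all $\rho\ge1$,

$$|w|\le\rho,\quad\rho^3\sqrt t\le1/C\qquad\Longrightarrow\qquad\tfrac12G_t(u,v)\le\hat p\le2G_t(u,v).\tag{2.9}$$

**2-3)** Set $U_t(u,v)=C_0t^{-D/2}e^{-|w|}$, where $C_0$ is so large that $\max(p_t,2G_t)\le U_t$ for $t\le1$. The next result is a variant of the transition coin of [3, Section 3]. We include a proof, since we need Lipschitz coefficients and an exponential moment for the cost.

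**Proposition 2.2** *For $t\le1/C$ and all $u,v$, a Bernoulli variable with parameter $\vartheta_t(u,v)=p_t(u,v)/U_t(u,v)$ can be simulated cheaply. Hence so can a variable with density $p_t(u,\cdot)$.*

**Proof.** Let $\kappa$ be the probability density on $\mathbb R^D$ proportional to $e^{-|x|/5}$, and write $u'=u+\sqrt t\,x$. The Chapman–Kolmogorov equation reads

$$\vartheta_t(u,v)=\int\kappa(x)\,\gamma(x,w)\,\vartheta_{t/2}(u,u')\,\vartheta_{t/2}(u',v)\,dx,\tag{2.10}$$

where

$$\gamma(x,w)=2^DC_0\,e^{|w|-\sqrt2|x|-\sqrt2|w-x|}/\kappa(x)\le Ce^{-|w|/5}.$$

Choose $\rho\ge1$ such that $\gamma\le1/4$ for $|w|>\rho$. Then restrict $t$ so that (2.9) applies with this $\rho$. The procedure is as follows.

- If $|w|\le\rho$, simulate $\hat p$ and return 1 with probability $\hat p/U_t(u,v)$.
- If $|w|>\rho$, draw $x$ from $\kappa$. With probability $1-\gamma(x,w)$ return 0. Otherwise return the product of two independent calls, with inputs $(t/2,u,u')$ and $(t/2,u',v)$.

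Let $e_k\ge1$ be the supremum over all inputs of $Ee^{\theta T_k}$, where $T_k$ is the cost of the first $k$ levels of the recursion. For small $\theta$ we have $e_{k+1}\le\max\big(2,\,e^{C\theta}(3+e_k^2)/4\big)$. So $e_k\le2$ for all $k$ if $\theta$ is small enough. The procedure therefore terminates and is cheap.

Its success probability equals $\vartheta_t$ when $|w|\le\rho$, and satisfies (2.10) otherwise. Both functions take values in $[0,1]$. The supremum of the modulus of their difference is thus at most half of itself, and so it vanishes.

The last claim follows by rejection from the density proportional to $U_t(u,\cdot)$. $\square$

**2-4) The table.** Let $R$ be an integer, at least equal to a large constant $R_0$. We use the time step $s=R^{-12}$ and the mesh $\ell=R^{-c_1}$, where the integer $c_1\ge200$ is fixed in the next proof.

Every Euclidean space is divided into half-open cubes of side $\ell$, called cells. We write $\bar z$ for the centre of the cell containing $z$. A pair $(u,v)$ is *short* if $|\bar v-\bar u|\le R\sqrt s$, and *long* otherwise.

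**Proposition 2.3** *For each short pair of centres one can compute a number $P(\bar u,\bar v)>0$, deterministically and in at most $C(R/\ell)^{10D+9}$ operations, with the following property. Once this number is stored, for any $u,v$ in the two cells one can cheaply simulate a variable $\tilde p(u,v)$ such that*

$$E\tilde p(u,v)=p_s(u,v),\qquad\Big|\frac{\tilde p(u,v)}{P(\bar u,\bar v)}-1\Big|\le R^{-29}\quad\text{a.s.}\tag{2.11}$$

**Proof.** Take $t=s$. For $j\le9$, let $\mathcal D_j$ be the convex set where $\min_{0\le i\le j}\tau_i\ge R^{-120}$ and $|\zeta|\le R$. Put $\bar F_j(\omega)=F_j(\bar u,\bar v,\bar\omega)$ if $j\le9$ and the cell of $\omega$ lies in $\mathcal D_j$. In all other cases put $\bar F_j(\omega)=0$. Define

$$P(\bar u,\bar v)=G_s(\bar u,\bar v)+\sum_{j=1}^9\int\bar F_j(\omega)d\omega.$$

This is a finite sum of the announced length. With $(J,\omega)$ as in 2-2), set

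$$\tilde p(u,v)=P(\bar u,\bar v)+G_s(u,v)-G_s(\bar u,\bar v)+2^J\,\frac{F_J(u,v,\omega)-\bar F_J(\omega)}{\chi_J(\omega)}.\tag{2.12}$$

This variable is cheap and has mean $p_s(u,v)$. We show that

$$|\tilde p(u,v)-P(\bar u,\bar v)|\le CR^{-30}G_s(u,v).\tag{2.13}$$

Proposition 2.1 applies with $\rho=2R$, and $\rho^3\sqrt s=8R^{-3}$. For the last term of (2.12) there are three possibilities.

a) Suppose $J\ge10$. By (2.5), the modulus of the term is at most $(CR^{-3})^JG_s\le CR^{-30}G_s$.

b) Suppose $J\le9$ and the cell of $\omega$ is not contained in $\mathcal D_J$. Then $\min\tau_i\le2R^{-120}$ or $|\zeta|\ge R/2$. Again (2.5) gives the bound $CR^{-30}G_s$.

c) Suppose $J\le9$ and the cell lies in $\mathcal D_J$. On the segment joining $(u,v,\omega)$ to $(\bar u,\bar v,\bar\omega)$ we have $|w|\le2R$, $|\zeta|\le R$ and $t_i\ge R^{-132}$.

Consider the second bracket in (2.3), the logarithm of the first bracket, and $\log G_s$. Up to additive constants, each is a polynomial in the following quantities: $w$, $\zeta$, $s^{\pm1/2}$, $\tau_i^{\pm1/2}$, and the values at the $u_i$ of the bounded Lipschitz functions $A$, $\Sigma$, $\Sigma^{-1}$, $\log\det\Sigma$. The degrees are bounded by a universal number.

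Hence there is a universal $c_2$ such that, on the segment, these three functions are $CR^{c_2}$-Lipschitz and the second bracket is bounded by $CR^{c_2}$. By (2.8) and (2.4), the first bracket at $(u,v,\omega)$ is at most $CG_s(u,v)\chi_J(\omega)$. Taking $c_1\ge2c_2+30$, we get

$$|F_J(u,v,\omega)-\bar F_J(\omega)|\le CR^{2c_2}\ell\,G_s\chi_J\le CR^{-30}G_s\chi_J.$$

The Lipschitz bound on $\log G_s$ also gives $|G_s(u,v)-G_s(\bar u,\bar v)|\le CR^{-30}G_s(u,v)$. This proves (2.13).

Finally, $p_s\ge G_s/2$ by (2.9). Taking expectations in (2.13) thus gives $P(\bar u,\bar v)\ge G_s(u,v)/4$, and (2.11) follows when $R_0$ is large. $\square$

We set $P(\bar u,\bar v)=0$ for long pairs.

## 3 Case A

We assume (E), (M), (A1) and (A2). Take an integer $R\ge\max(R_0,N,L)$, and set

$$M=N/s\le R^{13},\qquad\Delta=R^{-15}.$$

**Notation.** Put $\nu_0=\mu$. For $1\le i\le M$, put $\nu_i(dx)=g(x,y_k)dx$ and $K_i=K$ if $i=k/s$ for an integer $k$. For the other $i$, put $\nu_i(dx)=dx$ and $K_i=1$. The measure

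$$\Gamma(dz_0,\dots,dz_M)=\nu_0(dz_0)\prod_{i=1}^Mp_s(z_{i-1},z_i)\,\nu_i(dz_i)\tag{3.1}$$

has mass $\varepsilon$, and its last marginal is $\varepsilon\pi_N$.

Let $B_0=[-R,R)^D$. For a given path, the index $0$ is *irregular* if $z_0\notin B_0$, and an index $i\ge1$ is irregular if $(z_{i-1},z_i)$ is long. We write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ is the restriction of $\Gamma$ to the paths with no irregular index. These paths stay in a ball of radius $CR+MR\sqrt s\le CR^8$.

Under (A2)(i), put $\bar\nu_i=\nu_i$. Under (A2)(ii), define $\bar\nu_i$ by replacing $g(x,y_k)$ with $g(\bar x,y_k)$. In both situations we can compute the $\bar\nu_i$-mass of a cell and simulate $\bar\nu_i$ conditioned on it. Since $L\le R$, on the above ball we have

$$|d\nu_i/d\bar\nu_i-1|\le CR^9\ell\le R^{-29}.\tag{3.2}$$

Our approximation of $\Gamma$ is

$$\bar\Gamma(dz_0,\dots,dz_M)=1_{B_0}(z_0)\,\nu_0(dz_0)\prod_{i=1}^MP(\bar z_{i-1},\bar z_i)\,\bar\nu_i(dz_i),$$

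and $\bar\varepsilon$ denotes its mass.

To deal with $\Gamma''$, put $Q_0=\nu_0$ and $Q_i(z,dz')=p_s(z,z')\nu_i(dz')/K_i$. Let $Q_i'$ be $Q_i$ restricted to the event that $i$ is irregular, and divided by $\beta_0=C_1e^{-R/C_1}$. We check below that, for a large constant $C_1$, all these kernels are sub-Markov and cheap to simulate. Missing mass is interpreted as killing. Finally, set

$$\beta=(M+1)\,\beta_0\prod_{i=1}^MK_i.$$

The procedure consists of a preparation, followed by independent trials.

- **Preparation.** Compute $P$ for all short pairs of cells meeting the ball. Identifying cells with their centres, compute
$$\alpha_0(c)=\nu_0(c\cap B_0),\qquad\alpha_i(c')=\sum_c\alpha_{i-1}(c)P(c,c')\,\bar\nu_i(c'),\qquad\bar\varepsilon=\sum_c\alpha_M(c).$$
Start from the least admissible $R$, and double $R$ until
$$\beta\le\Delta\bar\varepsilon.\tag{3.3}$$
Then build alias tables for the law proportional to $\alpha_M$, and for the laws proportional to $\alpha_{i-1}(\cdot)P(\cdot,c')$ when $\alpha_i(c')>0$. An alias table is built in linear time and allows simulation in constant time [7, Chapter III].

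- **Trial.** Choose one of the following three branches, with probabilities proportional to $(1-\Delta)\bar\varepsilon$, $2\Delta\bar\varepsilon$ and $\beta$. A successful trial returns $z_M$.

- **Branch 1.** Draw a cell with probability proportional to $\alpha_M$, and draw $z_M$ from $\bar\nu_M$ conditioned on this cell. The trial succeeds.

- **Branch 2.** Draw a whole path with law $\bar\Gamma/\bar\varepsilon$: first its cells, backwards from the tables, and then a point in each cell. With conditionally independent variables $\tilde p$, compute
$$V=\prod_{i=1}^M\frac{\tilde p(z_{i-1},z_i)}{P(\bar z_{i-1},\bar z_i)}\,\frac{d\nu_i}{d\bar\nu_i}(z_i).$$
The trial succeeds with probability $(V-1+\Delta)/(2\Delta)$.

- **Branch 3.** Draw $I$ uniformly in $\{0,\dots,M\}$. Run the chain which uses $Q_I'$ at the index $I$, and $Q_i$ at every other index. The trial succeeds if the chain survives and no index smaller than $I$ is irregular.

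We call a trial *slow* if it uses Branch 2 or Branch 3.

**Theorem 3.1** *Assume (E), (M), (A1) and (A2).*

*(a) The preparation takes at most $CS^{c_0D}$ operations.*

*(b) Conditionally on success, the output of a trial has law $\pi_N$.*

*(c) A trial is slow with probability at most $3\Delta$. Given that it is slow, its cost $T$ satisfies $Ee^{6\Delta T}\le2$.*

**Remark.** By (c), the mean cost of a slow trial is at most $1/(6\Delta)$. So a trial has mean cost at most $C$, and it succeeds with probability at least $1-3\Delta$. Repeating trials gives part (a) of the main theorem.

**Proof.** 1) We first consider the kernels. To simulate $Q_i$ for $i\ge1$, draw $z'$ with density $p_s(z,\cdot)$ by Proposition 2.2. If $i=k/s$, keep it with probability $g(z',y_k)/K$.

For $Q_i'$, let $\psi(z,\cdot)$ be the probability density proportional to $e^{-|z'-z|/(2\sqrt s)}$. A long pair has $|z'-z|\ge R\sqrt s/2$. For such a pair and $C_1$ large,

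$$U_s(z,z')\le Ce^{-R/4}\psi(z,z')\le\beta_0\,\psi(z,z').$$

Draw $z'$ from $\psi(z,\cdot)$, and keep it with probability $1_{\{\text{long}\}}U_s/(\beta_0\psi)$. Then require the Bernoulli variable of Proposition 2.2 to equal 1. If $i=k/s$, apply the test with $g/K$ as well. This simulates $Q_i'$ cheaply.

Lastly, (M) gives $\mu(B_0^c)\le\beta_0$, and $B_0^c$ is a disjoint union of $2d$ products of intervals. So $Q_0'$ is a subprobability and is cheap to simulate.

2) We prove (b). Branch 1 returns the last point of a path with law $\bar\Gamma/\bar\varepsilon$.

In Branch 2, $V$ is a product of $2M$ factors. Each is within $R^{-29}$ of 1, by (2.11) and (3.2). Hence $|V-1|\le4R^{-16}\le\Delta$, and the acceptance probability lies in $[0,1]$. The conditional mean of $V$ given the path is $d\Gamma'/d\bar\Gamma$. The subprobability law of a successful path is therefore

$$\frac{\Gamma'-(1-\Delta)\bar\Gamma}{2\Delta\bar\varepsilon}.$$

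In Branch 3, given $I=i$, the subprobability law of a successful path is $\Gamma/(\beta_0\prod_jK_j)$, restricted to the paths whose first irregular index is $i$. Averaging over $i$ gives $\Gamma''/\beta$. In particular, $\Gamma''$ has mass at most $\beta$.

We now add the three contributions with their weights:

$$(1-\Delta)\bar\Gamma+\big(\Gamma'-(1-\Delta)\bar\Gamma\big)+\Gamma''=\Gamma.$$

Thus, for every Borel set $B$,

$$P(\text{success, output}\in B)=\frac{\varepsilon\,\pi_N(B)}{(1+\Delta)\bar\varepsilon+\beta}.\tag{3.4}$$

3) We prove (a). The bounds in step 2 do not use (3.3). They show that $\varepsilon\le(1+\Delta)\bar\varepsilon+\beta$ for every admissible $R$. So (3.3) holds as soon as $\beta\le\Delta\varepsilon/4$. By (1.3),

$$\beta/\varepsilon\le CR^{13}e^{-R/C_1}e^S.\tag{3.5}$$

The doubling therefore stops with $R\le CS^2$.

For a given $R$, at most $(CR^8/\ell)^D$ cells meet the ball. By Proposition 2.3, the computation of $P$, of the $\alpha_i$ and of the alias tables takes at most

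$$C(R^8/\ell)^{2D}\big((R/\ell)^{10D+9}+M\big)$$

operations. Summing over the successive values of $R$ gives (a).

4) We prove (c). The first claim follows from (3.3). A slow trial is a succession of at most $CM$ cheap procedures, so $Ee^{T/(CM)}\le2$. Since $\Delta M\le R^{-2}$, we have $6\Delta\le1/(CM)$ when $R_0$ is large. $\square$

It remains to impose a fixed budget of $r$ variables. If $r<3$, the estimate $0$ satisfies (1.4). Otherwise let $n=\lfloor r/3\rfloor\ge r/5$.

Choose the branches of $n$ independent trials, and complete those in Branch 1. This takes at most two variables per trial. Allow $n$ further operations in all for the slow trials. If these do not suffice, an event which we denote by $O$, discard all the slow trials. The estimate $\hat\Pi_N^rf$ is the average of $f$ over the outputs retained, or $0$ if there are none. We have used at most $r$ variables and $Cr$ operations.

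To prove (1.4), we may suppose that $\|f\|=1$ and $\delta\le2$. Let $n'$ be the number of slow trials. Theorem 3.1(c) and the exponential Markov inequality give

$$P(O)\le e^{-6\Delta n}(1+3\Delta)^n\le e^{-3\Delta n},\qquad P(n'\ge x)\le e^{-x+6\Delta n}.$$

It follows that

$$P(n'>n/2)\le e^{-n/4},\qquad P(O,\ n'\ge x)\le P(O)^{2/3}P(n'\ge x)^{1/3}\le e^{-x/3}.$$

Imagine now that all the trials are completed. Let $H_j=f(\text{output})-\pi_Nf$ if the $j$th trial succeeds, and $H_j=0$ otherwise. By (3.4) these variables are i.i.d. and centred. They take values in an interval of length 2. On the event $\{n'\le n/2\}$,

$$|\hat\Pi_N^rf-\pi_Nf|\le\frac2n\Big(\Big|\sum_{j=1}^nH_j\Big|+2n'1_O\Big).$$

Hoeffding's inequality then yields

$$P(|\hat\Pi_N^rf-\pi_Nf|>\delta)\le e^{-n/4}+2e^{-n\delta^2/32}+e^{-n\delta/24}\le4e^{-r\delta^2/240}.$$

Integrating in $\delta$ gives the first half of (1.4), since $2\sqrt{240\pi}<55$.

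## 4 Cases B and C

Under (E), case B is a special case of C. Here $z=(x,y)\in\mathbb R^{d+q}$, and an observation fixes the second component. Accordingly we put $\nu_0=\mu\otimes\delta_0$, and

$$\nu_i=dx\otimes\delta_{y_k},\qquad K_i=C_2s^{-q/2}\qquad\text{if }i=k/s,\ 1\le k\le N.$$

The constant $C_2$ is fixed in (4.1). For the other $i$, $\nu_i$ is Lebesgue measure on $\mathbb R^{d+q}$ and $K_i=1$. We take $\bar\nu_i=\nu_i$ for all $i$.

With these definitions we run the procedure of Section 3. A successful trial returns the first component of $z_M$.

**Theorem 4.1** *Assume (E) and (M). Then the conclusions of Theorem 3.1 hold in cases B and C.*

**Proof.** By the Chapman–Kolmogorov equation, the measure (3.1) has mass $\varepsilon$, and its last marginal is $\varepsilon\,\pi_N\otimes\delta_{y_N}$. We can still compute the $\nu_i$-mass of a cell and simulate $\nu_i$ conditioned on it. Only two points in the proof of Theorem 3.1 need a change.

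1) The first is the simulation of $Q_i$ and $Q_i'$ when $i=k/s$. Let $\psi(x,\cdot)$ be the probability density on $\mathbb R^d$ proportional to $e^{-|x'-x|/(2\sqrt s)}$. For $z=(x,y)$, $z'=(x',y_k)$ and $C_2$ large enough,

$$\frac{U_s(z,z')}{K_i\,\psi(x,x')}\le e^{-|z'-z|/(2\sqrt s)}.\tag{4.1}$$

Draw $x'$ from $\psi(x,\cdot)$, and keep it with probability equal to the left side of (4.1). Then require the Bernoulli variable of Proposition 2.2 to equal 1. This simulates $Q_i$.

For a long pair, the right side of (4.1) is at most $e^{-R/4}\le\beta_0$. We may thus multiply the first probability by $1_{\{\text{long}\}}/\beta_0$, and this simulates $Q_i'$.

2) The second is (3.5), which becomes

$$\beta/\varepsilon\le CR^{13}e^{-R/C_1}(CR^{6q})^Ne^S.$$

Since $N\le S$, this is at most $\Delta/4$ for $R\ge CS^2$, as before. $\square$

The argument which follows Theorem 3.1 uses only the conclusions of that theorem. So the main theorem is proved in all three cases.

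## 5 Lower bounds

We now consider arbitrary randomized algorithms. They know $y$, $\mu$ and the bounds on the coefficients. They learn the coefficients and $g$ only through evaluations at points, which may be chosen adaptively. All their other operations are free.

**Theorem 5.1** *Suppose that an algorithm has mean error less than $1/8$ whenever $\|f\|\le1$.*

*(a) In each of the three cases, with $q=1$ and suitable bounds depending only on $d$, there are problems satisfying the assumptions of the main theorem, with $S$ arbitrarily large, on which it needs $S^d/C$ evaluations.*

*(b) It needs $e^{S/C}/C$ evaluations if we drop any one of the following: the tail bound in (M); the non-degeneracy of $bb^*$ in case B, with $d=2$; or assumption (A2).*

**Proof.** 1) We use a standard hiding argument. Take an even number $m$ of problems with the same $y$, $\mu$ and $f$. Suppose that their coefficients differ from fixed reference functions only on pairwise disjoint sets. Suppose also that $\pi_Nf\ge1/2$ for half of the problems, and $\pi_Nf\le-1/2$ for the others.

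Fix the random seed of an algorithm making at most $m/4$ evaluations. On at least $3m/4$ of the problems it sees only reference values, and so it gives the same answer. This answer is wrong by at least $1/2$ on at least $m/4$ problems. After averaging over the seed, one of the problems has mean error at least $1/8$.

Below we write $\phi(t)=\max(-1,\min(t,1))$.

2) We prove (a) in case B, and hence in case C. Let $X$ be a Brownian motion started at 0. Let $\sigma=1$, $f(x)=\phi(x_1)$ and $y_k=kv$, where $v$ is a large constant. Then $N\le S\le CN$.

Let $0\le h_0\le1$ be smooth, equal to 1 on the unit ball, and equal to 0 outside the ball of radius 2. Take $h(x)=v\,h_0(x-x^0)$, where

$$x^0\in(5\mathbb Z)^d,\qquad|x^0|\le N,\qquad|x_1^0|\ge N/2.$$

For large $N$ there are at least $N^d/C$ such points, and they are symmetric about 0.

The filter is given by $\pi_Nf=E(\Lambda_Nf(X_N))/E\Lambda_N$, where

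$$\Lambda_k=\prod_{j=1}^k\exp\Big(\frac{v^2}2-\frac12\Big(v-\int_{j-1}^jh(X_t)dt\Big)^2\Big).$$

Each factor lies in $[1,e^{v^2/2}]$. With probability at least $e^{-C_dN}$, where $C_d$ depends only on $d$, the path stays within distance 1 of $x^0$ during $[\lfloor N/2\rfloor,N]$. So, for $v$ large,

$$E\Lambda_N\ge e^{Nv^2/4-C_dN}\ge e^N.$$

Let $B$ be the event that $f(X_N)\ne\operatorname{sign}x_1^0$. If the path never visits the support of $h$, then $\Lambda_N=1$. If $[k-1,k]$ is the last interval in which it does, then $\Lambda_N\le e^{v^2/2}\Lambda_{k-1}$. After a visit, $B$ requires the first coordinate to move by at least $N/2-3$ within time $N$. The strong Markov property at the first visit after time $k-1$ therefore gives

$$E(\Lambda_N1_B)\le1+e^{v^2/2}e^{-N/C}\sum_{k=1}^NE\Lambda_{k-1}\le\big(e^{-N}+CNe^{-N/C}\big)E\Lambda_N.$$

Hence $\pi_Nf-\operatorname{sign}x_1^0\to0$ uniformly in $x^0$, and step 1 applies.

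For case A, take $Y_k=h(X_k)$ plus a standard normal noise. Then (A2)(ii) holds with $L\le C$. The same argument works, with $h(X_j)$ in place of the integral.

3) Let $\mu$ have a density proportional to $(1+|x|)^{-d-1}$. In step 2 we may now allow $|x^0|\le e^N$, because $X_0$ is within $1/2$ of such a point with probability at least $e^{-C_dN}$. The rest is unchanged, and there are exponentially many problems.

4) In case B, take $d=2$, $X_0=0$, $b=0$, $h=0$, $\sigma=1$ and $y=0$. Let

$$a(x)=(1,\ \phi(x_2)+u(x_1)),\qquad f(x)=\phi(x_2).$$

In the $i$th problem, $u$ is $(-1)^i$ times the tent function of slope 1 on $[(i-1)/m,\,i/m]$.

At time 1, the second coordinate of $X$ has sign $(-1)^i$ and modulus at least $1/(4m^2)$. This modulus then grows like $e^t$ until it reaches 1, and it never decreases. So $\pi_Nf=(-1)^i$ whenever $4m^2\le e^{N-1}$, while $S\le CN$.

5) In case A, take $d=q=N=1$, $f=\phi$, and let $X$ be a Brownian motion started at 0. Divide $\{1\le|x|\le2\}$ into $m$ equal intervals. In the $i$th problem, $g(x,\cdot)$ is the uniform density on $[0,1]$ when $x$ is in the $i$th interval, and on $[2,3]$ otherwise. For $y_1=1/2$ we have $\pi_1f=\pm1$ and $S\le C+\log m$. Step 1 concludes. $\square$

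**Remark 1.** The rate $r^{-1/2}$ cannot be improved by any method using at most $r$ values of $f$. This is Bakhvalov's argument (see [14]). As $\pi_N$ has no atoms, we can split $\mathbb R^d$ into $2r$ sets of equal mass, and give $f$ independent random signs on them. At least $r$ signs are never seen, and they cause a mean error of order $r^{-1/2}$.

**Remark 2.** Step 2 also shows that the exponential growth of $B_N$ in [6] is a property of the algorithm used there, and not only of its analysis. When $h=0$, all the weights of that algorithm are equal. Its output for $f=\phi(x_1)$ is then centred, and each simulated position is centred Gaussian with covariance at most $NI$. So the run with $h=v\,h_0(\cdot-x^0)$ differs from the run with $h=0$ with probability at most $re^{-N/C}$. For large $N$, the mean error is thus at least $1/2$ unless $r\ge e^{N/C}/8$.

## 6 Comments

**6-1)** The same construction solves the smoothing problem. Under $\bar\Gamma/\bar\varepsilon$, the cells occupied at the times $N,N-1,\dots,0$ form a Markov chain. Its transition matrices can be tabulated during the preparation. Branch 1 can then return the positions at all integer times, and the proof of (3.4) is unchanged. This gives exact samples of $(X_0,\dots,X_N)$ given the record, at mean cost $CN$ each.

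**6-2)** By (3.4), the indicator of success multiplied by $(1+\Delta)\bar\varepsilon+\beta$ is a nonnegative unbiased estimate of the likelihood $\varepsilon$. Its mean cost is at most $C$, and its relative variance is at most $3\Delta/(1-3\Delta)$.

**6-3)** Section 4 uses only the fact that $(X,Y)$ is a uniformly elliptic diffusion with bounded Lipschitz coefficients. The two noises may therefore be correlated, and $a$ and $b$ may depend on $Y$.

**6-4)** The main theorem is a complexity statement in exact real arithmetic. The number $c_0$ given by our proof is very large, and the procedure is not practical as it stands. We know only that the best degree of the preparation lies between $d$ and $c_0D$. For a degenerate signal in case B we do not improve the upper bound of [6]; Theorem 5.1 shows that no bound polynomial in $N$ is possible there when $d=2$.
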